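\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\lp}{\lambda_{\rm p}}
\newcommand{\ls}{\lambda_{\rm s}}
\newcommand{\len}{\lambda_{\rm e}}
\newcommand{\Qp}{Q_{\rm p}}
\newcommand{\Qe}{Q_{\rm e}}
\newcommand{\Qs}{Q_{\rm s}}
\newcommand{\Qr}{Q_{\rm ps}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\oo}{\mathbf{o}}

\begin{document}

\title{On the Undecidability of the Stability Region of Energy Harvesting Cognitive Cooperation: A Case of Markov Inputs and a Weak Direct Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the network of El Shafie, Khattab, El-Keyi and Nafie, in which one energy harvesting secondary user (SU) relays for one primary user (PU) and pays for decoding from an unlimited battery. Those authors give inner and outer bounds on the stability region of a two-parameter protocol. We let the primary arrivals, the energy arrivals and the states of the PU's links be emitted jointly by a finite Markov chain that does not observe the queues. We prove that no algorithm can decide from this chain whether their inner bound is tight. This holds at any fixed rational rates for which the harvest is more than enough to relay all primary traffic, provided that the direct primary link is absent or sufficiently weak. It holds even when each of the three driving processes is i.i.d., any two of them are independent, and any $k$ slots are independent, for a fixed $k$. If the battery is replaced by the decoupled ${\rm M/D/1}$ energy queue, the same question is decidable. The results concern the exact boundary and do not rule out approximating it.
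\end{abstract}

\section{Introduction}
In a cognitive radio network, a secondary user (SU) transmits in the slots that a primary user (PU) leaves free. The SU can create more such slots by forwarding primary packets that miss their destination \cite{simeone,sadek}. If the SU lives on harvested energy, then listening, forwarding and sending its own data all draw on one battery. The battery and the primary queue then control each other's service.

Several works study the rates that such networks can sustain. The authors of \cite{pappas} obtain the stability region of a channel with a rechargeable PU. In \cite{chatz}, randomized policies based on sensing are shown to be throughput optimal under average power constraints. El Shafie {\it et al.} \cite{source} charge one energy packet for each decoding attempt and each transmission. They compare this coupled energy queue with an ${\rm M/D/1}$ queue that is drained in every slot, and derive inner and outer bounds for both. The authors of \cite{abd} treat a finite battery and a finite relaying queue, without charging for listening.

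The limits of exact analysis have been studied in queueing theory. Ozawa \cite{ozawa} gives stability conditions for two queues with a finite phase process, apart from critical cases. Gamarnik shows that stability \cite{gam02} and exact stationary probabilities \cite{gam07} are undecidable for constrained random walks. Gamarnik and Katz \cite{gamkatz} prove the undecidability of stability for deterministic priority networks with finite and infinite buffers. These three results are the closest to ours. In each of them, the dimension grows with the counter machine being simulated, and the machine's control reacts to empty queues.

In this work, we ask how far the bounds of \cite{source} can be improved when the input is Markov modulated. The network is fixed, and has two users and four queues. Its protocol has no memory, and its input never sees the queues. We know of no earlier undecidability result under such restrictions. Our contributions are as follows. Throughout, the harvest is more than enough to relay all primary traffic.
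\begin{itemize}
\item For an absent or sufficiently weak direct link, it is undecidable whether the inner bound of \cite{source} can be exceeded by any choice of the protocol parameters. This holds for inputs whose three component processes are i.i.d.\ and pairwise independent.
\item With no direct link, there are such inputs for which the decoding probabilities that stabilize a given rate pair form any prescribed finite union of open rational intervals above an explicit threshold.
\item With the ${\rm M/D/1}$ energy queue, the boundary for such inputs is a computable algebraic number. The undecidability is thus caused by the coupled battery.
\end{itemize}

We reduce from the halting problem for two-counter machines \cite{minsky}. Encoding a halting run as a small change in a probability follows \cite{gam07}, and turning signed weights into probabilities goes back to Turakainen \cite{tura}. Missing machine tests have been replaced by a comparison of two systems in \cite{jancar}, and by cancellation in \cite{pak}. The new step is to obtain two counters from the decoding rule, together with a test that works for every decoding probability at once.

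Section \ref{model} describes the model. Section \ref{stab} states and proves the results. Section \ref{num} gives a numerical example, and Section \ref{conc} concludes.

\section{System Model}\label{model}
The network is that of \cite{source}. The PU has a data queue $\Qp$. The SU has a data queue $\Qs$, a relaying queue $\Qr$ and an energy queue $\Qe$. All four are unlimited, and sensing and feedback are perfect. Table \ref{symb} lists the parameters. We write $\bar f=1-f$.

We count the arrivals at the end of a slot as part of the next slot, and record the queues just after departures. This changes the queue lengths of \cite{source} by at most one packet.

Each slot is described by a \emph{letter} $[ij\kappa]$. Here $i\in\{0,1\}$ is the number of primary arrivals, and $j\in\{0,1\}$ is the number of energy arrivals. The link state $\kappa$ is $\sD$ if the direct primary link is on, $\sR$ if only the link from the PU to the SU is on, and $\sN$ if both are in outage. After the arrivals, the protocol runs as follows.
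\begin{itemize}
\item If $\Qp>0$, the slot is \emph{busy} and the PU transmits. An SU that has energy listens with probability $f$, which costs one energy packet.
\item In a busy slot, the packet is delivered if $\kappa=\sD$. It moves to $\Qr$ if $\kappa=\sR$ and the SU listens. Otherwise it stays in $\Qp$.
\item If $\Qp=0$, the slot is \emph{idle}. An SU that has energy and data spends one energy packet on a transmission. If both of its data queues are nonempty, it selects $\Qs$ with probability $\beta$.
\end{itemize}

\begin{table}[t]
\centering
\caption{List of symbols.}\label{symb}
\begin{tabular}{|c|l|}\hline
$\lp,\ls,\len$ & Primary, secondary and energy arrival rates\\\hline
$a=\overline P_{\rm ps,pd}$ & Probability of link state $\sD$\\\hline
$b=P_{\rm ps,pd}\overline P_{\rm ps,ss}$ & Probability of link state $\sR$\\\hline
$c=\overline P_{\rm ss,pd}$ & Success probability of a transmission from $\Qr$\\\hline
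$d=\overline P_{\rm ss,sd}$ & Success probability of a transmission from $\Qs$\\\hline
$f,\beta\in[0,1]$ & Decoding probability and queue selection probability\\\hline
\end{tabular}
\end{table}

We assume that $\lp,\len,b,c,d\in(0,1)$ and $a$ are rational, with
\begin{equation}\label{assume}
\frac{\lp}{b}+\frac{\lp}{c}<\len,\qquad 0\le a<\min\Big\{\lp,\;c,\;\frac{1-b}{2}\Big\}.
\end{equation}
The first condition says that the harvest can pay for decoding and forwarding every primary packet, with some energy left over.

Let $p$ be the law of a letter with independent components, where $\Pr\{i=1\}=\lp$, $\Pr\{j=1\}=\len$, $\Pr\{\sD\}=a$ and $\Pr\{\sR\}=b$. The Bernoulli model of \cite{source} corresponds to i.i.d.\ letters of law $p$.

We relax this assumption. An \emph{input} is a finite, irreducible, aperiodic Markov chain in equilibrium that emits a letter at each transition. It is specified by the rational joint probabilities of the letter and the next state, given the current state. The secondary arrivals are Bernoulli with rate $\ls\in(0,1)$. These arrivals, the SU's outgoing links and its coin tosses are i.i.d., and independent of each other and of the input.

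For $k\ge2$, let $\mathcal I_k$ be the class of inputs with the following properties.
\begin{itemize}
\item[(P1)] Any two of the three sequences $(i_t)$, $(j_t)$, $(\kappa_t)$ have the same joint law as under i.i.d.\ letters of law $p$.
\item[(P2)] The letters of any $k$ distinct slots are independent, with law $p$.
\item[(P3)] In every state of the chain, each letter $\sigma$ has probability between $(1-1/k)p(\sigma)$ and $(1+1/k)p(\sigma)$.
\end{itemize}
In particular, the three arrival processes are independent Bernoulli processes, as in \cite{source}, and the fading is i.i.d.

\section{Stability Analysis}\label{stab}
\emph{Definition:} The system is \emph{stable} if, from every initial state, each data queue $Q$ satisfies
\[
\lim_{K\to\infty}\liminf_{t\to\infty}\Pr\{Q^t<K\}=1 .
\]
A rate $\ls$ is \emph{achievable} if the system is stable for some $(f,\beta)$. The supremum $\ls^*$ of the achievable rates, taken as $0$ if there are none, is the boundary of the stability region at $\lp$.

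Define
\begin{equation}\label{L}
\gamma=\frac{1+b/c}{a+b},\qquad \alpha=a\gamma,\qquad L=d\big[(1-\alpha)\len+\alpha-\gamma\lp\big],\qquad
f_{\min}=\max\Big\{\len,\frac{\lp}{b\len}\Big\}.
\end{equation}
By (\ref{assume}), we have $0\le\alpha<1$, $0<L<1$ and $f_{\min}<1$. We also have
\begin{equation}\label{balance}
b(\gamma-1/c)=1-\alpha .
\end{equation}
Lemma \ref{known} below shows that $L$ is the inner bound of \cite{source}. Fix a rational $f_0\in(f_{\min},1)$.

\begin{theorem}\label{main}
Fix $k\ge2$ and rational $\lp,\len,b,c,d\in(0,1)$ with $\lp/b+\lp/c<\len$. There is $a_0>0$ such that, for each rational $a\in[0,a_0]$, an algorithm converts any two-counter machine into an input in $\mathcal I_k$ with the following properties.
\begin{enumerate}
\item If the machine halts from zero counters, there is $\Delta>0$ such that the system with $f=f_0$ is stable for all $\beta$ and all $\ls<L+\Delta$.
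\item Otherwise, the achievable rates are exactly those with $\ls<L$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Fix parameters as in Theorem \ref{main}. Given an input in $\mathcal I_k$, it is undecidable whether $\ls^*=L$, and whether the rate $L$ is achievable. Moreover, consider any algorithm that, given such an input, lists valid algebraic upper bounds on $\ls^*$, possibly forever. There is an input with $\ls^*=L$ on which every listed bound exceeds $L$.
\end{corollary}

\begin{theorem}\label{shape}
Assume (\ref{assume}) with $a=0$, and let $k\ge2$. Let $\mathcal F\subset(f_{\min},1)$ be a finite union of open intervals with rational endpoints. There is an input in $\mathcal I_k$ for which the system with $\ls=L$ is stable if and only if $f\in\mathcal F$.
\end{theorem}

\begin{theorem}\label{md1}
Assume (\ref{assume}), and replace the battery by the ${\rm M/D/1}$ energy queue, in which an energy packet is lost unless it is used in its first slot. For every input in $\mathcal I_k$, $k\ge2$, the boundary $\ls^*$ is an algebraic number that can be computed exactly from the input.
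\end{theorem}

In our construction, no sample path of the queues is required to follow the machine. We add a small signed measure to the law of the i.i.d.\ input. At $f=f_0$, the terms of this measure that describe incorrect computations cancel once the protocol acts on them.

\subsection{A conserved quantity and the known inner bound}
\begin{lemma}\label{known}
Under (\ref{assume}), the inner bound of \cite[Sec.~III-C]{source} equals $L$.
\end{lemma}
\begin{proof}
After substituting the optimal $\beta$, that bound is the maximum over $f$ of $d[(1-\pi)e-fbe'\pi/c]$ subject to $\lp\le a+fbe$, where
\[
\pi^\circ=\frac{\lp}{a+fb},\quad e=\min\Big\{\frac{\len}{1-\bar f\pi^\circ},1\Big\},\quad e'=\min\Big\{\frac{\len}{f\pi^\circ},1\Big\},\quad \pi=\frac{\lp}{a+fbe}.
\]
For feasible $f$, we have $\pi^\circ\le\pi\le1$ and $e'\ge e$. Put $\pi_1=fe\pi$ and $\pi_2=(1-\pi)e$. Then
\[
a\pi+b\pi_1=\lp,\qquad \pi_1+\pi_2\le\len,\qquad \pi+\pi_2\le1 .
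\]
By (\ref{balance}),
\[
L/d\ge(1-\alpha)(\pi_1+\pi_2)+\alpha(\pi+\pi_2)-\gamma(a\pi+b\pi_1)=\pi_2-b\pi_1/c .
\]
So the bound is at most $L$.

Now take $f=(\lp-a(1-\len))/(\lp+b(1-\len))$, which gives $1-\bar f\pi^\circ=\len$. Then $e=1$, and the last display is an equality. Since $L>0$, it follows that $\pi<1$, and hence $e'=1$. This $f$ is feasible and attains $L$.
\end{proof}

Let $\oo$ be the indicator of the event $\Qp=\Qe=0$, and put
\[
V=\gamma\Qp+\frac{\Qr}{c}+\frac{\Qs}{d},\qquad \Phi=(1-\alpha)\Qe-V,\qquad \Psi=\Phi+\omega\oo,
\]
\[
\omega=\alpha(1-\lp)(1-\len),\qquad g=(L-\ls)/d .
\]
Let $P_\sigma$ be the one-slot transition matrix of the four queues given the letter $\sigma$, and let $P(p)=\sum_\sigma p(\sigma)P_\sigma$.

Consider the mean change of $\Phi$ under $P(p)$. Arrivals contribute $g-\alpha$. In a busy slot, direct delivery contributes $a\gamma=\alpha$, and listening contributes nothing, by (\ref{balance}). In an idle slot, a transmission contributes $1-(1-\alpha)=\alpha$. The mean change is therefore $g$, less $\alpha$ times the probability of an unused idle slot.

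The slot is idle with an empty battery with probability $(1-\lp)(1-\len)\oo$. It can be idle with no secondary data only if $V=0$. Hence
\begin{equation}\label{slot}
P(p)\Phi-\Phi=g-\omega\oo-r,\qquad 0\le r\le 1_{\{V=0\}}.
\end{equation}

\subsection{Signed combinations of input words}
A \emph{series} is a formal sum $F=\sum_wF(w)\,w$ over finite words of letters, with finite norm $\|F\|=\sum_w(1+|w|)|F(w)|$. Multiplication is concatenation, $1$ is the empty word, and the norm is submultiplicative. A \emph{polynomial} is a series with finitely many terms.

For $w=\sigma_1\cdots\sigma_n$, put $P_w=P_{\sigma_1}\cdots P_{\sigma_n}$, and let $P(F)=\sum_wF(w)P_w$. On functions of at most linear growth, $P(FF')=P(F)P(F')$.

Let $\mathcal A$ be the closed algebra generated by $1$, the letters $[1j\sN]$, and the differences $[ij\sR]-[ij\sN]$. A letter with $i=1$ makes the slot busy. The states $\sR$ and $\sN$ act identically on an idle slot, so idle slots cancel in the differences. For $F\in\mathcal A$, therefore, $P(F)$ maps functions of $(\Qp,\Qe)$ to functions of $(\Qp,\Qe)$. Denote this restriction by $T(F)$.

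Define the matrices
\[
X\phi(m,n)=\phi(m+1,n),\qquad \hat X\phi(m,n)=\phi((m-1)^+,n),
\]
and define $Y,\hat Y$ in the same way for $n$. Let $Y_-\phi(m,n)=1_{\{n>0\}}\phi(m,n-1)$. Let $\Pi_{\rm p}$ and $\Pi_{\rm e}$ multiply by $1_{\{m=0\}}$ and $1_{\{n=0\}}$. Matrices that act on different coordinates commute, and
\begin{equation}\label{rel}
X\hat X=Y\hat Y=YY_-=I,\qquad I-\hat XX=\Pi_{\rm p}(I-X),\qquad I-Y_-Y=\Pi_{\rm e}.
\end{equation}
The protocol gives
\begin{equation}\label{gen}
T([1j\sN])=XY^j(\bar fI+f\hat Y),\qquad T([ij\sR]-[ij\sN])=fX^iY^j(\hat X-I)Y_- .
\end{equation}
We use five polynomials in $\mathcal A$, whose matrices follow from (\ref{rel}) and (\ref{gen}):
\begin{align*}
A&=[11\sN]-[11\sR], & T(A)&=f(X-I),\\
A'&=[10\sN]-[10\sR], & T(A')&=f(X-I)Y_-,\\
B&=[01\sR]-[01\sN], & T(B)&=f(\hat X-I),\\
C&=[11\sR]-1, & T(C)&=\bar f(XY-I),\\
J&=\textstyle\sum_{i,j}(-1)^{i+j}\big([ij\sR]-[ij\sN]\big), & T(J)&=f(I-X)(\hat X-I)(Y_--I).
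\end{align*}
The coefficients of $J$ sum to zero over any one of the three components of a letter.

The next polynomial detects that the primary queue and the battery are both empty. Its coefficients do not depend on $f$. Put
\[
Z=(AB-BA)(A'C-CA')B,\qquad z=f^4\bar f,\qquad \theta=\omega+\tfrac14(\gamma-1/c)>0 .
\]

\begin{lemma}\label{test}
For every $f\in[0,1]$, we have $T(Z)=z\,\Pi_{\rm p}\Pi_{\rm e}(I-X)^3$. Moreover,
\[
T(Z)\oo=z\,\oo,\qquad T(ZB)\oo=-3fz\,\oo,\qquad T(ZJ)\oo=4fz\,\oo,\qquad P(ZJ)\Psi=4\theta fz\,\oo .
\]
\end{lemma}
\begin{proof}
By (\ref{rel}),
\[
T(AB-BA)=f^2\Pi_{\rm p}(I-X),\qquad T(A'C-CA')=f\bar f\,\Pi_{\rm e}(I-X)X .
\]
Since $X(\hat X-I)=I-X$, this gives $T(Z)$.

Next, $X\oo=0$ and $(\hat X-I)\oo=1_{\{(1,0)\}}$. The function $(I-X)^n1_{\{(1,0)\}}$ equals $-n$ at the origin, and the factor $Y_--I$ changes the sign of this value. The next three identities follow.

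A successful decoding moves a packet from $\Qp$ to $\Qr$, so
\[
P([ij\sR]-[ij\sN])\Phi=f(\gamma-1/c)\,1_{\{\Qp+i>0\}}1_{\{\Qe+j>0\}} .
\]
The alternating sum over $i,j$ is $P(J)\Phi=f(\gamma-1/c)\oo$. Apply $T(Z)$ and add $\omega T(ZJ)\oo$ to obtain the last identity.
\end{proof}

Let $\mathcal S$ be the algebra of series $r_0+ZF$, with $r_0$ real and $F\in\mathcal A$. By Lemma \ref{test}, each $S\in\mathcal S$ satisfies $T(S)\oo=\langle S\rangle\oo$ for a scalar function $\langle S\rangle$ of $f$. The map $S\mapsto\langle S\rangle$ preserves sums and products. Two examples are
\begin{align}
Z_v&=Z(v+B/3), & \langle Z_v\rangle&=z\,(v-f),\label{Zv}\\
G&=\Big(\frac{ZJ}{4f_0^5\bar f_0}\Big)^{k+1}, & \langle G\rangle&=u:=\Big(\frac{f^5\bar f}{f_0^5\bar f_0}\Big)^{k+1}.\nonumber
\end{align}
Note that $u\ge0$ and $u(f_0)=1$. Lemma \ref{test} also gives
\begin{equation}\label{SG}
P(SG)\Psi=\theta u\langle S\rangle\,\oo\qquad\text{for all }S\in\mathcal S .
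\end{equation}

\subsection{From signed series to Markov inputs}
Fix a rational $\rho>0$ such that $p(\sigma)\ge\rho$ for the eight letters with $\kappa\ne\sD$, for every $a$ allowed by (\ref{assume}). Call a series $F$ in these letters \emph{tame} if it is given in the form
\[
F(\sigma_1\cdots\sigma_n)=\xi M_{\sigma_1}\cdots M_{\sigma_n}\eta ,
\]
with finite rational vectors and matrices, where the entrywise sum $\bar M=\sum_\sigma|M_\sigma|$ has spectral radius below $\rho/2$. Rational polynomials are tame, with $\bar M$ nilpotent. Sums and products of tame series are tame, since their standard representations are block triangular with the original matrices on the diagonal.

Identify $p$ with the polynomial $\sum_\sigma p(\sigma)\sigma$, and let $\mu_0=\sum_{n\ge1}2^{-n}p^n$. This is the law of a block of i.i.d.\ letters whose length is geometric with mean $2$.

\begin{lemma}\label{realize}
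There is $a_0>0$ with the following property. For every rational $a\in[0,a_0]$ and every tame $S\in\mathcal S$, one can compute a rational $\varepsilon>0$ and an input in $\mathcal I_k$ that emits an initial partial block and then i.i.d.\ blocks of law
\begin{equation}\label{H}
\mu=\mu_0+H,\qquad H=\Big[\frac{2\omega}{\theta}(2-G)+\varepsilon S\Big]G .
\end{equation}
The block lengths are geometric with mean $2$, and $|H(w)|\le\mu_0(w)$ for all $w$.
\end{lemma}
\begin{proof}
Write $G=G'J$. Then $H=FJ$, where
\[
F=\frac{2\omega}{\theta}\,(2-G)G'+\varepsilon\,SG' .
\]
Both $(2-G)G'$ and $SG'$ are tame. Conjugate each representation by the diagonal matrix of the positive vector $(I-2\bar M/\rho)^{-1}\mathbf 1$. This makes the row sums of $\bar M$ at most $\rho/2$. Rescale so that each $\xi$ has $\|\xi\|_1\le1/2$, and absorb the factors $2\omega/\theta$ and $\varepsilon$ into the two vectors $\eta$.

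The polynomial $(2-G)G'$ does not depend on $a$ or $S$, and $\omega/\theta\to0$ as $a\to0$. So we can choose $a_0$ independently of $S$, and then choose $\varepsilon$, such that the direct sum represents $F$ with
\[
\|\xi\|_1\le1,\qquad \|\bar M\|_\infty\le\rho/2,\qquad \|\eta\|_\infty\le\rho/(2k).
\]

The chain has a neutral state $*$ and states $(l,s)$, where $l$ is an index of the representation and $s=\pm1$. A block starts in $(l,\operatorname{sgn}\xi_l)$ with probability $|\xi_l|$, and otherwise in $*$. In each slot, the chain tosses a fair coin.
\begin{itemize}
\item On heads, it draws $\sigma$ from $p$. From $(l,s)$ it moves to $(l',s\operatorname{sgn}M_\sigma(l,l'))$ with probability $2|M_\sigma(l,l')|/p(\sigma)$. In all remaining cases it moves to $*$.
\item On tails, it draws $\sigma$ from $p+2s\eta_lJ$, or from $p$ if the state is $*$. The block then ends, and a new one starts.
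\end{itemize}
On its reachable states, this chain is irreducible and aperiodic. Given that a block begins with $|w|$ heads that emit $w$, the mean of $s\eta_l$, read as $0$ at $*$, is $2^{|w|}F(w)/p^{|w|}(w)$. The block is therefore $w\sigma$ with probability $\mu_0(w\sigma)+F(w)J(\sigma)$, as required.

The bound on $\eta$ gives (P3) and $|H|\le\mu_0$. Given the whole past, the next letter has law $p$ plus a multiple of $J$. Any two of its components thus have the same joint law as under $p$, which proves (P1).

For (P2), first start at a block boundary, and fix $k$ positions among the first $n$. Expand $(\mu_0+H)^n$. Each term that contains $H$ is an absolutely convergent combination of products $w_0Jw_1J\cdots Jw_{k+1}$, where the $w_l$ are words. One of the $k+1$ factors $J$ lies outside the chosen positions, and summing over its letter gives zero. Only $\mu_0^n$ remains, so the $k$ letters are i.i.d. Shifting the positions to infinity gives the same conclusion in equilibrium.
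\end{proof}

In the next two subsections, the input is one given by Lemma \ref{realize}. At block ends, the queues form a Markov chain with matrix $P(\mu)$. Put
\[
\Gamma=\sum_{n\ge0}2^{-n}P(p)^n=I+P(\mu_0),\qquad \zeta=\Gamma1_{\{V=0\}} .
\]
At most one data packet leaves the system per slot, so $\zeta\to0$ as $V\to\infty$, uniformly in $\Qe$.

Since $P(\mu_0)-I=\Gamma(P(p)-I)$, equation (\ref{slot}) gives $P(\mu_0)\Psi-\Psi=2g-2\omega\oo-\Gamma r$. Adding $P(H)\Psi$ from (\ref{SG}) yields, for all $f$ and $\beta$,
\begin{equation}\label{drift}
2g+\chi(f)\oo-\zeta\;\le\;P(\mu)\Psi-\Psi\;\le\;2g+\chi(f)\oo,
\end{equation}
where
\begin{equation}\label{chi}
\chi(f)=-2\omega(1-u)^2+\varepsilon\theta u\langle S\rangle .
\end{equation}
We now show that the sign of $\chi$ governs stability at $L$. Below, $c_1,c_2,\dots$ are positive constants that do not depend on time or on the state.

\subsection{Outer bound on the stability region}
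\begin{lemma}\label{outer}
If $\chi(f)\le0$ and $\ls\ge L$, the system is unstable for every $\beta$.
\end{lemma}
\begin{proof}
Let $t_0<t_1<\cdots$ be the block ends. By (\ref{drift}), $\Psi(t_n)-\Psi(t_0)\le\mathcal M_n$, where $\mathcal M_n$ is the martingale of centered increments.

Each increment of $\Psi$ is bounded by a constant times the block length, so its conditional fourth moment is bounded. Its conditional variance is bounded away from zero. Indeed, the block is the single letter $[11\sN]$ with probability at least $\rho/4$. In that busy slot, an independent secondary arrival lowers $\Psi$ by $1/d$ with probability $\ls\in(0,1)$.

Thus $\mathbb E\mathcal M_n^2\ge c_1n$, and Burkholder's inequality gives $\mathbb E\mathcal M_n^4\le c_2n^2$. By H\"older's inequality, $\mathbb E\mathcal M_n^-=\frac12\mathbb E|\mathcal M_n|\ge c_3\sqrt n$. The Paley--Zygmund inequality now gives
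\[
\Pr\{\mathcal M_n\le-c_3\sqrt n/2\}\ge c_4 .
\]
Since $V\ge-\Psi$, we obtain $\liminf_n\Pr\{V(t_n)>K\}\ge c_4$ for every $K$. Finally,
\[
\sum_{n=1}^N\Pr\{V(t_n)>K\}\le\sum_{t=1}^{3N}\Pr\{V(t)>K\}+N\Pr\{t_N>3N\},
\]
and $t_N/N\to2$ almost surely. Hence $\limsup_t\Pr\{V(t)>K\}\ge c_4/3$ for every $K$.
\end{proof}

\subsection{Inner bound on the stability region}
\begin{lemma}\label{inner}
Let $f>f_{\min}$. If $\chi(f)\ge0$, the system is stable for all $\beta$ and all $\ls<L$. If $\chi(f)>0$, there is $\Delta>0$ such that it is stable for all $\beta$ and all $\ls<L+\Delta$.
\end{lemma}
\begin{proof}
Put
\[
\delta=\min\{f-\len,\;fb\len-\lp\}>0,\qquad n_0=\Big\lceil\frac{4}{(1-\alpha)\delta}\Big\rceil .
\]
Under $P(p)$, each of $\Qp$ and $\Qe$ changes by at most one. The mean change of $\Qp$ is at most $-\delta$ when $\Qp>0$, because a fresh energy packet suffices for listening. The mean change of $\Qe$ is at most $-\delta+1_{\{V=0\}}$ when $\Qe>0$.

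For $K\ge n_0$, let $\psi(v)=v^2/(2K)$ for $v\le K$, and $\psi(v)=v-K/2$ otherwise. Set $\phi=\psi(\Qp)+(1-\alpha)\psi(\Qe)$. Since $\psi'(v)=\min\{v,K\}/K$ is $(1/K)$-Lipschitz,
\[
P(p)\phi-\phi\le\frac{1-(1-\alpha)\delta\min\{\Qp+\Qe,K\}}{K}+1_{\{V=0\}} .
\]
Apply $\Gamma$, keeping the negative term only for the first slot. Because $H\in Z\mathcal A$, the function $P(H)\phi$ vanishes where $\oo=0$. Where $\oo=1$, it is at most $\sum_w\mu_0(w)|w|^2/K=6/K$. Therefore
\begin{equation}\label{phi}
P(\mu)\phi-\phi\le\frac{2-4\cdot1_{\{\Qp+\Qe\ge n_0\}}+6\,\oo}{K}+\zeta .
\end{equation}

Suppose that $0<\Qp+\Qe<n_0$. The block $[01\sR]^{\Qp}[10\sR]^{\Qe}$ empties both queues if the SU listens throughout. On these states, $P(\mu)\oo=P(\mu_0)\oo\ge c_5$, where $c_5$ does not depend on $K$, $\beta$ or $\ls$. Define
\[
\Xi=\phi-\Psi-\frac{4}{c_5K}\,\oo,\qquad c_6=10+4/c_5 .
\]
From (\ref{drift}) and (\ref{phi}),
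\begin{equation}\label{Xi}
P(\mu)\Xi-\Xi\le-2g-\frac2K+\Big(\frac{c_6}{K}-\chi(f)\Big)\oo+2\zeta .
\end{equation}
If $\chi(f)\ge0$ and $g>0$, take $K\ge c_6/g$. If $\chi(f)>0$, take $K\ge c_6/\chi(f)$ and $\Delta=d/K$. In both cases, for the rates in the lemma, the right side of (\ref{Xi}) is at most a negative constant plus $2\zeta$.

The function $\Xi-V-\Qp$ is bounded, however large the battery is. So there is a level $v_0$ above which $\Xi$ has block drift at most $-c_7$. Also, $\Xi$ is bounded below and changes by at most $c_8$ per slot.

We finish with a standard drift argument \cite{hajek}. Blocks have geometric length with mean $2$. Hence, for small $\nu>0$, the process $\exp(\nu(\Xi(t)+c_7t/4))$, sampled at block ends, is a supermartingale while $\Xi>v_0$. Call a block end \emph{low} if $\Xi\le v_0$ there. A low block end occurs almost surely. From any low block end, the number of slots until the next one has a uniformly exponential tail.

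If $\Xi(t)>v$, then either no low block end has occurred, or the last one was at least $(v-v_0)/c_8$ slots earlier. Summing the tail bound over its possible times gives $\lim_{v\to\infty}\limsup_t\Pr\{\Xi(t)>v\}=0$. The data queues are therefore stable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{shape}]
Write $\mathcal F$ as a union of disjoint intervals $(v_l,v_l')$, and take $S=-\prod_lZ_{v_l}Z_{v_l'}$. Here $\omega=0$. By (\ref{Zv}) and (\ref{chi}), $\chi(f)>0$ exactly when $f\in\mathcal F$. Apply Lemmas \ref{outer} and \ref{inner}.
\end{proof}

\subsection{Simulating a two-counter machine}
A two-counter machine has finitely many numbered instructions. It starts at instruction $1$ with zero counters, and halts at instruction $0$. Every other instruction has one of two forms:
\begin{itemize}
\item increment a given counter and go to $l'$;
\item if a given counter is zero, go to $l'$, and otherwise decrement it and go to $l''$.
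\end{itemize}
Whether such a machine halts is undecidable \cite{minsky}. By adding two clearing loops, we may assume that it can halt only with both counters zero.

\begin{proof}[Proof of Theorem \ref{main}]
Define the following polynomials in $\mathcal A$:
\[
x=1+\frac{A}{f_0},\qquad \hat x=1+\frac{B}{f_0},\qquad y=\Big(1+\frac{C}{\bar f_0}\Big)\hat x,\qquad \hat y=\frac{[10\sN]\,\hat x-\bar f_0}{f_0}.
\]
At $f=f_0$, their matrices are $X$, $\hat X$, $Y$ and $\hat Y$.

Let $\mathbf e_{m,n}$ be the unit row vector at $(m,n)$. We encode the counter values $(m,n)$ by the signed vector
\[
\mathbf v_{m,n}=\mathbf e_{m,n}(I-X)(I-Y).
\]
Then
\begin{equation}\label{counter}
\mathbf v_{m,n}X=\mathbf v_{m+1,n},\qquad \mathbf v_{m,n}\hat X=1_{\{m>0\}}\mathbf v_{m-1,n},\qquad \mathbf v_{m,n}(I-\hat XX)=1_{\{m=0\}}\mathbf v_{m,n},
\end{equation}
and likewise for the second counter. Thus a wrong branch of a test annihilates the encoding.

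Form a matrix $\mathbf W$ of polynomials, indexed by instructions, starting from the zero matrix. If instruction $l$ increments the first counter, add $x$ to $\mathbf W(l,l')$. If it tests that counter, add $1-\hat xx$ to $\mathbf W(l,l')$ and $\hat x$ to $\mathbf W(l,l'')$. Use $y$ and $\hat y$ for the second counter. Row $0$ stays zero.

By (\ref{counter}) and induction, at $f=f_0$ the vector $\mathbf v_{0,0}T(\mathbf W^n(1,l))$ encodes the counters after $n$ steps if the machine is then at instruction $l$. It is zero otherwise.

Let $\|\mathbf W\|$ be the largest row sum of the norms of the entries. For a positive rational $\tau$ with $\tau\|\mathbf W\|\le1/2$, put
\[
U_0=(1-y)(1-\hat xx),\qquad U=U_0\sum_{n\ge0}\tau^n\,\mathbf W^n(1,0)\in\mathcal A .
\]
Then $\|U\|\le2\|U_0\|$.

The series $U$ is tame if $\tau$ is small. To see this, split $\mathbf W=\mathbf W_0+\mathbf W_+$ into its constant and nonconstant parts, and let $\mathbf D=(I-\tau\mathbf W_0)^{-1}$. Then
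\[
\sum_n(\tau\mathbf W)^n=\sum_n(\tau\mathbf D\mathbf W_+)^n\mathbf D .
\]
Represent each monomial of $\tau\mathbf D\mathbf W_+$ by a path of letters, with its coefficient on the first edge. As $\tau\to0$, the resulting $\bar M$ tends to a nilpotent matrix. A suitable $\tau$ is therefore found by repeated halving.

By Lemma \ref{test}, $\langle ZU\rangle=z\,h(f)$, where
\[
h(f)=\mathbf e_{0,0}(I-X)^3\,T(U)\,\oo .
\]
At $f=f_0$,
\[
\mathbf e_{0,0}(I-X)^3\,T(U_0)=(\mathbf v_{0,0}-2\mathbf v_{1,0}+\mathbf v_{2,0})(I-\hat XX)=\mathbf v_{0,0},
\]
and $\mathbf v_{0,0}\,\oo=1$. Hence $h(f_0)=\tau^n>0$ if the machine halts after $n$ steps, and $h(f_0)=0$ if it never halts.

For $f\ne f_0$ the simulation may be incorrect, and we must prevent the SU from profiting by this. Coupling the listening coins shows that each probability $P_w\oo$ is $|w|$-Lipschitz in $f$. The coefficients of $(I-X)^3$ have absolute sum $8$. Therefore
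\begin{equation}\label{lip}
|h(f)-h(f_0)|\le\Lambda|f-f_0|,\qquad \Lambda=16\|U_0\| .
\end{equation}
Apply Lemma \ref{realize} to the tame series
\[
S=(ZU)^2-\Lambda^2Z_{f_0}^2,\qquad\text{for which}\qquad \langle S\rangle=z^2\big[h(f)^2-\Lambda^2(f-f_0)^2\big].
\]

If the machine halts, (\ref{chi}) gives $\chi(f_0)>0$, and Lemma \ref{inner} proves part 1. If it does not halt, (\ref{chi}) and (\ref{lip}) give $\chi\le0$ on $[0,1]$ and $\chi(f_0)=0$. Lemma \ref{outer} then excludes every $\ls\ge L$, and Lemma \ref{inner} achieves every $\ls<L$. This proves part 2.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The first assertion follows from Theorem \ref{main}. Suppose that the listing algorithm produced a bound at most $L$ whenever $\ls^*=L$. We could then recognize the machines that never halt. Running this procedure alongside the machine would decide halting.
\end{proof}

\subsection{The decoupled ${\rm M/D/1}$ energy queue}
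The proof for this model uses only classical tools.

\begin{proof}[Proof of Theorem \ref{md1}]
Energy is now available exactly when $j=1$. The primary queue is thus a single-server queue with exogenous service, whose rate is $a+fb\len$ by (P1). Its net inputs are uncorrelated by (P2), and have positive variance. By the central limit theorem for finite chains, it is unstable if $\lp\ge a+fb\len$.

Otherwise, the input state and $\Qp$ form a stable quasi-birth-and-death process. Its up, level and down transition matrices $E_+,E_0,E_-$ are rational affine functions of $f$. Let $\varpi$ be the equilibrium law of the input. The stationary vector at level $n$ is $\varpi(I-R)R^n$, where $R$ is the least nonnegative solution of $R=E_++RE_0+R^2E_-$ \cite{neuts}. The stationary rates
\[
\pi_{\rm tx}=\Pr\{\Qp=i=0,\ j=1\},\qquad \lambda_{\rm ps}=f\Pr\{\Qp+i>0,\ j=1,\ \kappa=\sR\}
\]
are therefore polynomials in $f$ and the entries of $R$.

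Measure the SU's backlog by the number of transmission attempts that it requires. This is a single-server queue with stationary ergodic input of rate $\ls/d+\lambda_{\rm ps}/c$ and service rate $\pi_{\rm tx}$. By Loynes' theorem \cite{loynes}, it is stable when $\ls$ is below $d(\pi_{\rm tx}-\lambda_{\rm ps}/c)$, and unstable when $\ls$ is above this value.

Hence $\ls^*$ is the supremum of the positive part of this threshold over the $f$ that stabilize the PU. It is defined by a first-order formula over the reals with rational coefficients. Effective quantifier elimination \cite{tarski} computes it as an algebraic number.
\end{proof}

\section{Numerical Example}\label{num}
One experiment in \cite{source} uses $P_{\rm ps,pd}=1$, $P_{\rm ps,ss}=0.3$, $P_{\rm ss,pd}=0.2$ and $P_{\rm ss,sd}=0.1$. In our notation, $a=0$, $b=0.7$, $c=0.8$ and $d=0.9$. Take $\lp=0.14$ and $\len=0.5$. The inner bound of \cite{source} is
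\[
L=0.9\,(0.5-0.2-0.175)=0.1125\ \text{packets/slot},
\]
and the outer bound of \cite{source} is $0.72$ packets/slot. Here $f_{\min}=1/2$, so we may take $f_0=3/4$.

By Corollary \ref{cor}, for every $k\ge2$, no algorithm decides from an input in $\mathcal I_k$ whether the single rate pair $(0.14,\,0.1125)$ lies in the stability region.

By Theorem \ref{shape}, there is also an input in $\mathcal I_k$ for which this pair is stable exactly when $f\in(0.6,0.601)\cup(0.9,0.901)$. A search over the multiples of $0.01$ would then find no stabilizing decoding probability.

\section{Conclusions}\label{conc}
We have shown that one primary queue and one battery that pays for decoding suffice to make the exact stability boundary undecidable, when the input is a finite Markov chain and the direct link is absent or sufficiently weak. In that setting, no algorithm closes the gap between inner and outer bounds for all inputs in $\mathcal I_k$. With the ${\rm M/D/1}$ energy queue, an algorithm does.

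The result has several limits. It does not apply to fully independent i.i.d.\ inputs, or to policies outside the $(f,\beta)$ family. The number of input states grows with the machine. The constant $a_0$ and the gain $\Delta$ can be extremely small, and we make no claim about the hardness of approximation. We leave open the cases of a strong direct link and of three mutually independent Markov processes.

\end{document}
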